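# Sublinear-Time Graph Matching via Certified Pair Coverage: Tight Costs for Re-Identifying $k$ Vertices above Otter's Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph matching recovers the hidden vertex correspondence between two correlated networks. For sparse Erdős–Rényi graphs at constant correlation, the fastest published algorithms score all vertex pairs and take time $n^{2+o(1)}$. We determine what it costs to match only $k$ prescribed vertices, without seeds. Let $d$ be the mean degree, between a large constant and $\exp((\log n)^{1/3})$. Let the edge correlation $s$ exceed Otter's threshold, and put $\kappa=\log(sd)/\log d$. Up to a factor $n^{o(1)}$, the number of adjacency lists that must be read is

$$Q^*(k)=k\,(n/k)^{1/(1+\kappa)},$$

which becomes $\sqrt{nk}$ when $d\to\infty$. The lower bound holds for all adaptive randomized algorithms. We also give an algorithm with running time $n^{o(1)}Q^*(k)+O(n^{0.732})$. Its time is sublinear for all $k\le n^{1-\Omega(1)}$, and its exponent is optimal for all $k\ge n^{0.463}$. With high probability it makes no false match, and above the connectivity threshold it matches every target. Correlation between the two graphs can likewise be detected in time $O(n^{0.732})$. The method restricts a bisimulation-style pair recursion to pairs proposed by a cheap index, so that the problem becomes one of coverage.

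## 1 Introduction

Someone who holds a labelled social network and an anonymized noisy copy can often re-identify people from the edges alone (Narayanan and Shmatikov 2009). The correlated Erdős–Rényi model of Pedarsani and Grossglauser (2011) is the standard setting for asking when this is feasible. Polynomial-time matching is possible once the squared correlation exceeds Otter's constant $\alpha\approx0.338$ (Mao, Wu, Xu and Yu 2023; Ganassali, Massoulié and Semerjian 2022). For sparse graphs there is evidence of hardness below it (Ding, Du and Li 2023).

How much computation is needed above the threshold is less understood. The first algorithms had large exponents. Cheng, Wang and Ying (2026a,b) recently reached $n^{2+o(1)}$, which is the cost of visiting every vertex pair. An attacker, however, often cares about a list of named people (Backstrom, Dwork and Kleinberg 2007). Even for one person, scanning all possible partners takes linear time. We ask for the cost of matching $k$ given vertices, and in particular whether most of the input can be left unread.

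Our starting point is the work of Shihab and Mondal (2026) on bisimulation metrics. They face a recursion that compares two states by matching their successors. They run it exactly, but only on pairs proposed by an index. The index then affects only which pairs are covered, and the uncovered pairs determine the error. Tests for correlated graph neighborhoods have the same recursive form, so the same separation applies.

What must be supplied is a way to cover the true pairs cheaply. A blindly chosen pair is true with probability $1/n$. A known match proposes further true pairs near it, but a target is typically far away, and a path to it helps only if it survives in both graphs. This last constraint produces the exponent $\kappa$.

We contribute the following.

- We give a pair test that runs in time $n^{o(1)}$ and, with high probability, accepts none of the $n(n-1)$ false pairs (Theorem 1).
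- We build a seedless matching oracle with sublinear preprocessing and query time (Theorems 2 and 3).
- We prove a coverage lower bound against all adaptive algorithms (Theorem 4).
- We deduce the exact probe exponent for every $k$, the exact time exponent for $k\ge n^{0.463}$, the optimal tradeoff between preprocessing and queries, and sublinear-time detection (Corollaries 5–7).

## 2 Setup and Related Work

Let $q=d/n$. Each pair of vertices in $[n]$ independently receives mark $11$ with probability $sq$, mark $10$ with probability $(1-s)q$, mark $01$ with probability $(1-s)q$, and otherwise no mark. The graph $G$ consists of the marks $11,10$, and $G'$ consists of the marks $11,01$. We write $U$ for the marked union graph and $I$ for the graph of *common* edges, those marked $11$. Put

$$\lambda=sd,\qquad \kappa=\frac{\log\lambda}{\log d}.$$

Vertex $v$ carries the label $v$ in $G$ and the label $\pi(v)$ in $G'$, where $\pi$ is an independent uniform permutation. A *probe* returns the sorted adjacency list of one label in one graph. Given a fixed set of $k$ *targets*, the task is to output $\pi(i)$ for each target $i$. The parameters $n,d,s$ are known and arithmetic has unit cost. Logarithms are natural, $B_G(v,r)$ is the ball of radius $r$, and "w.h.p." means with probability $1-o(1)$. The number of unlabelled rooted trees on $c$ vertices is $(1/\alpha+o(1))^c$ (Otter 1948).

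Mao, Rudelson and Tikhomirov (2021) match exactly in time $n^{2+o(1)}$ when $s$ is close to $1$. Mao, Wu, Xu and Yu (2021, 2023) reach Otter's threshold for detection and for matching by counting trees. Muratori and Semerjian (2024) propose faster tests built from trees of bounded degree. The closest result is that of Cheng, Wang and Ying (2026b). For $s^2>\alpha$ and $\omega(1)\le d\le(\log n)^{O(1)}$, they match $n-o(n)$ vertices without error in time $n^{2+o(1)}$, and all vertices if $\lambda\ge(1+\varepsilon)\log n$. We know of no earlier sublinear-time algorithm in this model, and of no earlier treatment of the dependence on $k$.

Several ingredients are borrowed. The tree polynomials are those of Ganassali, Massoulié and Semerjian (2022). Averaging them over one generation is the "wire" of Mao, Wu, Xu and Yu (2023). Excluding false pairs by requiring several matched branches goes back to Ganassali and Massoulié (2020). Starting from high-degree vertices is classical (Babai, Erdős and Selkow 1980; Ding, Ma, Wu and Xu 2021), and we use it as a locality-sensitive filter in the sense of Becker, Ducas, Gama and Laarhoven (2016). Growing a matching from seeds follows Yartseva and Grossglauser (2013). The query model is that of local computation (Rubinfeld, Tamir, Vardi and Xie 2011), and our lower bound is a weighted form of the collision argument of Goldreich and Ron (2002).

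## 3 Algorithms: a Pair Test and a Covering Pipeline

We use the following parameters:

$$\Delta=\lceil20(d+\log n)\rceil,\qquad \Lambda=e^{(\log n)^{3/4}},\qquad h=\lceil4\log\log n\rceil,$$

$$\ell=\lceil(\log\log n)^2\rceil,\qquad R=\lceil\log_\lambda n\rceil+2h+5 .$$

**The pair test.** Let $H$ be a rooted tree with $|H|$ edges and root subtrees $H_1,\dots,H_r$. For a rooted tree $X$, write $X_w$ for the subtree at $w$. Set $F_H=1$ if $r=0$, and otherwise

$$F_H(X)=d^{-r/2}\sum_{A}(-d)^{r-|A|}\sum_{\psi}\prod_{a\in A}F_{H_a}(X_{\psi(a)}).\tag{1}$$

Here $A$ ranges over the subsets of $[r]$ that contain every $a$ with $|H_a|>0$. The map $\psi$ ranges over injections from $A$ to the children of the root of $X$. Let $g_H=F_H/\sqrt{\operatorname{aut}(H)}$.

Appendix A specifies a constant $M$ and a family $\mathcal H$ of $J=d^{O(1)}$ trees of bounded degree, each with $K=O(\log d)$ edges. Define the embedding

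$$\phi(X)=\Big(d^{-M/2}\sum_{w\text{ at depth }M}g_H(X_w)\Big)_{H\in\mathcal H}$$

and the following binary tests.

- $\tau_0(X,X')=1$ if $\langle\phi(X),\phi(X')\rangle\ge\frac12Js^{K+M}$.
- $\tau_{j+1}(X,X')=1$ if nine distinct children of the root of $X$ can be paired with nine distinct children of the root of $X'$ so that $\tau_j=1$ on all nine pairs of subtrees.

The test $\tau_h$ reads $D=h+K+M$ generations. A pair of labels $(i,y)$ is *accepted* if $\tau_{h+1}=1$ on the trees of non-backtracking walks from $i$ in $G$ and from $y$ in $G'$.

To *extend* an accepted pair $(w,y)$ is to test all pairs in $B_G(w,\ell)\times B_{G'}(y,\ell)$. Each accepted pair $(w',y')$ found in this way is a *step* of length $\operatorname{dist}_G(w,w')$.

**The index.** For $t\ge0$ put

$$\mu(t)=d\big(se^{2t}+(1-s)e^t\big),\qquad \mathcal I(t)=2t\mu(t)-d\big[s(e^{2t}-1)+2(1-s)(e^t-1)\big].$$

The function $\mathcal I$ increases from $0$ to $\infty$. Given a constant $\xi\in[0,\frac12)$, choose $t$ with $\mathcal I(t)=\xi\log n+\log\log n$, and write $\mu=\mu(t)$.

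**Algorithm 1 (preprocessing; parameters $\xi$ and $1\le S\le n$).**

1. In each graph, sample every label independently with probability $\varrho=\Lambda n^{(\xi-1)/2}$. Skip geometrically, so that unsampled labels cost nothing.
2. Keep the sampled labels of degree at least $\mu$.
3. Test every pair of kept labels, one from each graph. Call the accepted pairs *seeds*.
4. Put $a=\lfloor\log_\lambda S\rfloor$. Run Dijkstra's algorithm from the seeds, using steps as edges, and store every pair within distance $a$.

**Algorithm 2 (query for a target $i$).**

1. Compute $B=B_G(i,R-a+\ell)$.
2. Start from the stored pairs whose first coordinate lies in $B$. Extend each of them once, and likewise each newly accepted pair whose first coordinate lies in $B$.
3. If a pair $(i,y)$ has been found, return $y$. Otherwise abstain.

## 4 Guarantees

**Assumption 1.** The correlation $s\in(\sqrt\alpha,1)$ is fixed, and $d_0(s)\le d\le\exp((\log n)^{1/3})$ for a sufficiently large constant $d_0(s)$.

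This assumption is in force throughout.

**Theorem 1 (A sound local test).** *W.h.p. every pair can be tested in time $n^{o(1)}$, and every accepted pair has the form $(v,\pi(v))$.*

*Proof in Appendix B.* The statement is simultaneous over all pairs, so the pairs may be selected adaptively. A poor selection can cause abstention but no false match.

**Theorem 2 (Sublinear complexity).** *W.h.p. the following hold.*

1. *Algorithm 1 probes $n^{o(1)}\big(S+n^{(1+\xi)/2}\big)$ distinct labels.*
2. *Its running time is $n^{o(1)}\big(S+n^{(1+\xi)/2}+n^{1-s\xi}\big)$. If $d=o(\log n)$, the last term improves to $n^{1-\xi}$.*
3. *Every call of Algorithm 2 takes time $n^{o(1)}(n/S)^{1/\kappa}$.*

*Proof in Appendix C.* Taking $\xi=1/(1+2s)$ gives preprocessing time $n^{o(1)}(S+n^\sigma)$, where

$$\sigma=\frac{1+s}{1+2s}<0.732 .$$

If $d=o(\log n)$, we may instead take $\xi=1/3$ and $\sigma=2/3$.

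**Theorem 3 (Coverage).** *For each fixed target $i$, Algorithm 2 returns $\pi(i)$ with probability at least $1-e^{-\lambda/2}-o(1)$. If $\lambda\ge(1+\varepsilon)\log n$ for a constant $\varepsilon>0$, then w.h.p. it does so for all $i\in[n]$ simultaneously.*

*Proof in Appendix D.* No algorithm covers the targets substantially faster.

**Theorem 4 (The cost of coverage).** *Every adaptive randomized algorithm that makes at most $Q$ probes, where $Q\ge k$, satisfies*

$$\mathbb E[\text{number of correctly matched targets}]\le70\,d^2\Delta^2\,k\,\Big(\frac{Q}{Q^*(k)}\Big)^{1+\kappa}.\tag{2}$$

*Matching $k/2$ targets in expectation requires $n^{-o(1)}Q^*(k)$ probes.*

*Proof in Appendix E.*

### 4.1 Tight Exponents and Detection

**Corollary 5 (Matching $k$ targets).** *For every $1\le k\le n$, the number of probes needed to match half of $k$ targets in expectation is $n^{\pm o(1)}Q^*(k)$. The accuracy of Theorem 3 is attainable with this many probes. It is also attainable in time $n^{o(1)}(Q^*(k)+n^\sigma)$, which is optimal up to $n^{o(1)}$ whenever $k\ge n^{2\sigma-1}$.*

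*Proof.* Take $S=Q^*(k)$, so that $k(n/S)^{1/\kappa}=S$ and $\sqrt{nk}\le S\le n$. Use $\xi=0$ for the probe bound and the choice after Theorem 2 for the time bound. Abort if the budget is exceeded. Theorem 4 gives the lower bounds. ∎

The time is thus optimal for $k\ge n^{0.463}$, and for $k\ge n^{1/3}$ if $d=o(\log n)$.

**Corollary 6 (Preprocessing against queries).** *Suppose an oracle uses $1\le S\le n$ probes in preprocessing and $T\ge1$ probes per query, and answers each fixed query correctly with probability at least $1/2$. Then $(S+T)\,T^\kappa\ge n^{1-o(1)}$. Our oracle attains this in probes for all $S\ge n^{1/(1+\kappa)}$, and in time when also $S\ge n^\sigma$.*

*Proof.* Apply (2) with $k=\lceil S/T\rceil$ and $Q=S+kT$. Then $Q/k\le2T$, $Q\le2(S+T)$, and $(Q/Q^*)^{1+\kappa}=(Q/k)^\kappa Q/n$. Attainment follows from Theorems 2 and 3. ∎

**Corollary 7 (Detection).** *The correlated model can be distinguished from two independent $G(n,d/n)$ graphs, with error $o(1)$, in time $n^{\sigma+o(1)}$.*

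*Proof in Appendix D.*

## 5 Discussion

**Where the exponent comes from.** A search through $T$ vertices around a target reaches depth $\log_dT$. Only about $\lambda^{\log_dT}=T^\kappa$ of those vertices are joined to the target by common edges. One of them must meet the $S$ vertices already matched, so $ST^\kappa\approx n$. Minimizing $S+kT$ gives $Q^*(k)$. At bounded degree and $k\le n^{1-\Omega(1)}$, the plain birthday estimate $\sqrt{nk}$ is therefore too small by a polynomial factor.

**The role of the index.** Theorem 4 is proved for an algorithm that is told the identity of every vertex it sees in $G'$. A better pair test or a better index therefore cannot improve $Q^*(k)$. This is the counterpart of the coverage obstruction of Shihab and Mondal (2026), and here it holds with the exact exponent against adaptive selection.

**What remains open.** When $Q^*(k)<n^\sigma$, we determine the probe exponent but only bracket the time exponent. The gap is entirely the cost of finding the first seed, which is a search for one correlated pair among many vectors. We do not treat small constant degrees or polynomial degrees. The $n^{o(1)}$ factors are large, and we report no experiments.

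## 6 Conclusion

Above Otter's threshold, prescribed vertices of sparse correlated graphs can be re-identified without seeds and without reading most of either graph. A sound local test reduces the problem to covering true pairs. That coverage costs $k(n/k)^{1/(1+\kappa)}$ probes up to subpolynomial factors, and the same amount of time once $k\ge n^{0.463}$.

## References

- Babai, L.; Erdős, P.; Selkow, S. 1980. Random graph isomorphism. *SIAM J. Comput.*
- Backstrom, L.; Dwork, C.; Kleinberg, J. 2007. Wherefore art thou R3579X? *WWW.*
- Becker, A.; Ducas, L.; Gama, N.; Laarhoven, T. 2016. New directions in nearest neighbor searching with applications to lattice sieving. *SODA.*
- Cheng, J.; Wang, Z.; Ying, L. 2026a. Achieving almost exact recovery in almost quadratic time. arXiv:2607.09087.
- Cheng, J.; Wang, Z.; Ying, L. 2026b. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.
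- Ding, J.; Du, H.; Li, Z. 2023. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.
- Ding, J.; Ma, Z.; Wu, Y.; Xu, J. 2021. Efficient random graph matching via degree profiles. *Probab. Theory Relat. Fields.*
- Ganassali, L.; Massoulié, L. 2020. From tree matching to sparse graph alignment. *COLT.*
- Ganassali, L.; Massoulié, L.; Semerjian, G. 2022. Statistical limits of correlation detection in trees. arXiv:2209.13723.
- Goldreich, O.; Ron, D. 2002. Property testing in bounded degree graphs. *Algorithmica.*
- Last, G.; Penrose, M. 2017. *Lectures on the Poisson Process.* Cambridge University Press.
- Mao, C.; Rudelson, M.; Tikhomirov, K. 2021. Exact matching of random graphs with constant correlation. arXiv:2110.05000.
- Mao, C.; Wu, Y.; Xu, J.; Yu, S. H. 2021. Testing network correlation efficiently via counting trees. arXiv preprint.
- Mao, C.; Wu, Y.; Xu, J.; Yu, S. H. 2023. Random graph matching at Otter's threshold via counting chandeliers. *STOC.*
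- Muratori, A.; Semerjian, G. 2024. Faster algorithms for the alignment of sparse correlated Erdős–Rényi random graphs. arXiv:2405.08421.
- Narayanan, A.; Shmatikov, V. 2009. De-anonymizing social networks. *IEEE S&P.*
- Otter, R. 1948. The number of trees. *Ann. Math.*
- Pedarsani, P.; Grossglauser, M. 2011. On the privacy of anonymized networks. *KDD.*
- Rubinfeld, R.; Tamir, G.; Vardi, S.; Xie, N. 2011. Fast local computation algorithms. arXiv:1104.1377.
- Shihab, I. F.; Mondal, J. J. 2026. Sub-quadratic bisimulation metrics via approximate nearest neighbors. arXiv preprint.
- Yartseva, L.; Grossglauser, M. 2013. On the performance of percolation graph matching. *COSN.*

# Technical Appendix

We name vertices by their labels in $G$, so the true pairs are the pairs $(v,v)$. Constants may depend on $s$. Assumption 1 gives $\Delta^{O(D+\ell)}=\Lambda^{o(1)}$, which we use freely.

## A The Test on Poisson Trees

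In the *marked Poisson tree*, each vertex has independent Poisson numbers of children with marks $11,10,01$, of means $sd,(1-s)d,(1-s)d$. Its *projections* $X$ and $X'$ are the components of the root under the marks $\{11,10\}$ and $\{11,01\}$. Each is a Poisson($d$) Galton–Watson tree.

**The family $\mathcal H$.** Fix $\gamma\in(s^{-2},1/\alpha)$, and fix $c$ such that there are at least $\gamma^c$ rooted trees on $c$ vertices. Let $K$ be the least integer with $c\mid K+1$ and $(\gamma s^2)^K\ge d^5$.

Take any sequence of $(K+1)/c$ such trees, and make each root a child of the preceding root. Let $\mathcal H$ consist of all the resulting trees. The added child is the only child whose subtree has at least $c$ vertices, so distinct sequences give non-isomorphic trees. Hence $\gamma^K\le J\le4^{K+1}$, and every vertex has at most $c$ children.

Since $K=O(\log d)$, there is an integer $C=C(s)$ with $(4c)^{4K}s^{-2K}\le d^C$. Put $M=2C+2$. For large $d_0$ we have $\lambda\ge\sqrt d$, and so

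$$Js^{2(K+M)}\ge4d^4,\qquad (4c)^{4K}s^{-2K}\lambda^{-M}\le1/d.\tag{3}$$

**Lemma 8 (Moments).** *For $H,H'\in\mathcal H$ we have $\mathbb Eg_H(X)=0$ and*

$$\mathbb E\,g_H(X)g_{H'}(X)=\mathbf 1_{H=H'},\qquad \mathbb E\,g_H(X)g_{H'}(X')=s^K\mathbf 1_{H=H'},\qquad \mathbb E\,g_H(X)^4\le(4c)^{4K}.$$

*Proof.* We use the moment formula for multiple Wiener–Itô integrals of a Poisson process with finite intensity measure $\nu$ (Last and Penrose 2017, Chapter 12). Suppose each integrand is a tensor product of functions with all moments finite. Then the expectation of a product of the integrals equals

$$\sum_{\mathcal P}\prod_{B\in\mathcal P}\int\prod_{f\in B}f\,d\nu .$$

Here $\mathcal P$ ranges over partitions of all tensor factors into blocks of size at least two, with at most one factor from each integral in each block.

The children of the root, together with their marks and subtrees, form such a process. We argue by induction on depth, over all trees with at most $c$ children per vertex. By induction, $\mathbb EF_{H_a}(X)=\mathbf 1_{|H_a|=0}$. Hence (1) is $d^{-r/2}$ times the $r$-fold integral of the tensor product of the functions $F_{H_a}$, restricted to children in $X$. In particular it has mean zero when $r\ge1$. All moments are finite, because $F_H$ is polynomially bounded in the size of the first $|H|$ generations.

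For two integrals, the partitions are the bijections $\theta$ between the two lists of root subtrees. Thus

$$\mathbb EF_H(X)F_{H'}(X')=\sum_\theta\prod_a s\,\mathbb EF_{H_a}(X)F_{H'_{\theta(a)}}(X')=s^{|H|}\operatorname{aut}(H)\mathbf 1_{H\cong H'}.$$

The same computation with $X$ in place of $X'$ replaces $s$ by $1$.

Finally, we claim that $|\mathbb E\prod_jF_{H^j}(X)|\le(4c)^{\sum_j|H^j|}$ for up to four trees $H^j$. If their roots have $b\le4c$ children in total, there are at most $b^b\le(4c)^b$ partitions. A block $B$ contributes $d^{1-|B|/2}\le1$ times a moment of at most four subtrees. The subtrees have $\sum_j|H^j|-b$ edges in total, so induction proves the claim. ∎

Call a marked tree *$0$-strong* if $\tau_0=1$ on its two projections. Call it *$(j+1)$-strong* if its root has nine children with mark $11$ whose subtrees are $j$-strong. The projections of a $j$-strong tree satisfy $\tau_j=1$.

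**Lemma 9 (Error probabilities).**

- (a) *On two independent Poisson($d$) trees, $\Pr[\tau_h=1]\le n^{-10}$.*
- (b) *The marked Poisson tree fails to be $h$-strong with probability at most $\beta:=100/d$. It fails to be $(h+1)$-strong with probability at most $e^{-\lambda/2}$.*

*Proof.* Write $Y=\langle\phi(X),\phi(X')\rangle$ and $m_0=Js^{K+M}$.

(a) Lemma 8 gives $\mathbb E\phi\phi^{\top}=\mathrm{Id}$, so $\mathbb EY^2=J$ for independent trees. Let $\eta_j=\Pr[\tau_j=1]$. Chebyshev's inequality and (3) give $\eta_0\le4J/m_0^2\le d^{-4}$. Counting the choices of nine pairs of children gives, inductively,

$$\eta_{j+1}\le(d^2\eta_j)^9\le\eta_j^4 .$$

Hence $\eta_h\le\exp(-4^h)\le n^{-10}$.

(b) Let $A$ and $A'$ be the $M$-th generations of $X$ and $X'$. Given the first $M$ generations, the marked subtrees below them are independent. Split

$$Y=d^{-M}\sum_{w\in A,\,w'\in A'}\langle g(X_w),g(X'_{w'})\rangle$$

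into the part $Y_=$ with $w=w'$ and the remainder $Y_{\ne}$. A generation of a Poisson($m$) tree, $m>1$, has variance at most $1/(m-1)$ times its squared mean.

The set $A\cap A'$ is the $M$-th generation of a Poisson($\lambda$) tree. Each diagonal inner product has mean $Js^K$ and second moment at most $J^2(4c)^{4K}$. Therefore $\mathbb EY_==m_0$ and

$$\operatorname{Var}(Y_=)/m_0^2\le\frac1{\lambda-1}+(4c)^{4K}s^{-2K}\lambda^{-M}\le\frac4d .$$

The product of two off-diagonal inner products has mean zero unless they involve the same two vertices. In that case its mean is $J$ or $Js^{2K}$. Hence

$$\mathbb EY_{\ne}^2\le2Jd^{-2M}\,\mathbb E|A||A'|\le4J\le m_0^2/d^4 .$$

Chebyshev's inequality gives $\Pr[Y<m_0/2]\le16(4/d+d^{-4})\le\beta$.

If the failure probability at level $j$ is at most $\beta$, then at level $j+1$ it is at most $\Pr[\mathrm{Poi}(\lambda-100)\le8]$. For large $d_0$ this is at most $e^{-\lambda/2}\le\beta$. ∎

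## B Proof of Theorem 1

Call a vertex *rich* if some sphere around it in $I$, of radius at most $h+1$, has at least $\log^6n$ vertices.

**Lemma 10 (Regularity).** *The following event $\mathcal G$ holds w.h.p.*

1. *All degrees in $U$ are at most $\Delta$. This part fails with probability at most $n^{-5}$.*
2. *Every ball of radius $3D+3$ in $U$ induces at most one cycle.*
3. *At most $\Lambda$ vertices $v$ have a cycle in the graph induced on $B_U(v,\ell)$.*
4. *For all $v$ and $r$, $|B_I(v,r)|\le\Lambda\lambda^r$ and $|B_G(v,r)|\le\Lambda d^r$.*
5. *Any two rich vertices are within distance $R$ in $I$.*

*Proof.* Part 1 is a Chernoff bound.

If part 2 fails, take two non-tree edges of a breadth-first tree, together with the tree paths to their ends. This gives a subgraph with $j=O(D)$ vertices and $j+1$ edges. The expected number of these is at most $\sum_jn^jj^{2(j+1)}(2d/n)^{j+1}=n^{-1+o(1)}$.

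Each vertex counted in part 3 similarly lies in a subgraph with $j\le2\ell+1$ vertices and $j$ edges. The expected number of such vertices is $\Lambda^{o(1)}$, and Markov's inequality applies.

For part 4, let $N_j$ be the sphere sizes around $v$ in $I$. Given the past, $N_{j+1}$ is dominated by $\mathrm{Bin}(nN_j,\lambda/n)$. Except with probability $e^{-\Omega(\log^2n)}$,

$$N_{j+1}\le(1+\log^{-2}n)\,\lambda\max(N_j,\log^6n).$$

Thus $N_j\le2\lambda^j\log^6n$ for all $v$ and all $j\le\log n$. For larger radii the claim is trivial. The same argument applies to $G$.

For part 5, fix $u$ and $v$. Explore spheres from $u$ until one has at least $\sqrt n\log n$ vertices, for at most $r_0=h+1+\lceil\frac12\log_\lambda n\rceil$ steps. Then do the same from $v$, stopping if the explorations meet. Abandon the exploration if it finds a degree above $\Delta$. At most $n^{0.6}$ vertices are exposed.

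A sphere of size $N_j<\sqrt n\log n$ then has a binomial number of new neighbors, with mean $\lambda N_j(1-O(n^{-0.4}))$. If $N_j\ge\log^6n$, this number is at least $(1-\log^{-2}n)\lambda N_j$, except with probability $e^{-\Omega(\log^2n)}$. So for rich $u$ and $v$, the explorations either meet or both reach size $\sqrt n\log n$. In the second case the pairs between the two last spheres are unexposed, and none is an edge with probability at most $e^{-\log^2n}$. A union bound over $u,v$ gives distance at most $2r_0+1\le R$. ∎

Next we compare neighborhoods with Poisson trees. Fix a set $F$ of at most $\Lambda$ vertices, distinct roots $v_1,\dots,v_m\in F$, and a depth $r\le D+1$. Let $\mathbf t$ be a list of $m$ unlabelled marked rooted trees of depth at most $r$. Let $\mathcal E(\mathbf t)$ be the event that $U$ contains a copy of this forest such that:

- its roots are $v_1,\dots,v_m$, and its other vertices lie outside $F$;
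- no vertex of depth less than $r$ has any further edge, disregarding pairs inside $F$.

These events are disjoint for distinct $\mathbf t$. Let $P(\mathbf t)$ be the probability that $m$ independent marked Poisson trees, cut at depth $r$, equal $\mathbf t$.

**Lemma 11 (Local law).** *If $\mathbf t$ has at most $n^{1/10}$ vertices, then $\Pr[\mathcal E(\mathbf t)]=(1+O(n^{-1/2}))P(\mathbf t)$. Such forests have total $P$-mass at least $1-n^{-1/20}$. The estimate persists after conditioning on marks inside $F$, and on one non-root vertex of $F$ having no neighbor outside $F$.*

*Proof.* Suppose $\mathbf t$ has $j$ non-root vertices and $b$ vertices of depth less than $r$. Let $\nu_e\in\{sd,(1-s)d\}$ be the intensity of the mark on edge $e$. Then

$$P(\mathbf t)=e^{-(2-s)db}\prod_e\nu_e\big/\operatorname{aut}(\mathbf t).$$

There are $(n-|F|)_j/\operatorname{aut}(\mathbf t)$ possible copies, where $(x)_j$ is the falling factorial. The corresponding events are mutually exclusive. With or without the conditioning, each has probability

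$$\prod_e\frac{\nu_e}{n}\cdot\Big(1-\frac{(2-s)d}{n}\Big)^{bn-O((j+|F|)^2)} .$$

Multiplying gives the estimate. The Poisson forest has expected size at most $\Lambda^2$, so Markov's inequality gives the mass bound. ∎

For an edge $vu$ of $U$, the *branch* $v\to u$ is the marked tree of non-backtracking walks that begin with $v,u$ and take at most $D$ further steps. Call it *pendant* if the component of $u$ in $U[B_U(v,3D+3)]-v$ is a tree containing no other neighbor of $v$.

Pendant branches at $v$ embed injectively in $U$, avoid $v$, and are mutually disjoint. On $\mathcal G$, all but at most two branches at each vertex are pendant.

**Proof of Theorem 1.** On $\mathcal G$, direct evaluation of the test takes time $\Delta^{O(D)}=\Lambda^{o(1)}$.

Suppose that $\mathcal G$ holds and a pair $(i,j)$ with $i\ne j$ is accepted. Then there are nine pairs of branches $(i\to u,\ j\to v)$ with $\tau_h=1$, where the vertices $u$ are distinct and so are the vertices $v$. Discard the at most four pairs that contain a non-pendant branch.

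If $B_U(i,D+1)$ and $B_U(j,D+1)$ intersect, both lie in $B_U(i,3D+3)$. That ball contains at most two simple paths from $i$ to $j$. Discard the at most four pairs in which $iu$ begins such a path or $vj$ ends one.

At least one pair remains. Its two branches are disjoint and avoid $i$ and $j$, since otherwise they would supply such a path. Hence $iu\in G$, $jv\in G'$, and $\mathcal E(\mathbf t)$ holds with $F=\{i,j,u,v\}$ and roots $u,v$. Here $\mathbf t$ has at most $n^{1/10}$ vertices, and $\tau_h=1$ on the first projection of its first tree and the second projection of its second tree. Under $P$ these two projections are independent.

By Lemmas 9(a) and 11, the probability that any such $i,j,u,v$ exist is at most $n^4q^2\cdot2n^{-10}=o(1)$. ∎

## C Proof of Theorem 2

Let $Z$ be the set of vertices sampled in both graphs. It is independent of $U$, and w.h.p. $|Z|=(1+o(1))\Lambda^2n^\xi\le\sqrt n$. Condition on such a set $Z$.

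Put $x=sde^{2t}$ and $x'=(1-s)de^t$, so that $\mu=x+x'$. Call $z\in Z$ a *hub* if its numbers of edges to $[n]\setminus Z$ with marks $11,10,01$ are exactly $\lceil x\rceil,\lceil x'\rceil,\lceil x'\rceil$. A hub passes both degree filters. Different vertices of $Z$ are hubs independently, with a common probability $p$.

**Lemma 12 (The index).** *We have $x\to\infty$ and $p|Z|\to\infty$. For every vertex $v$,*

$$\Pr[\deg_Gv\ge\mu,\ \deg_{G'}v\ge\mu]\le n^{-\xi},\qquad \Pr[\deg_Gv\ge\mu]\le n^{-(1+s)\xi/2}.$$

*If $d=o(\log n)$, the second bound improves to $n^{-\xi+o(1)}$.*

*Proof.* Put $\chi(u)=ue^u-e^u+1$. Then

$$\mathcal I(t)=sd\,\chi(2t)+2(1-s)d\,\chi(t)\ge x(2t-1).\tag{4}$$

So either $t<1$ or $x\le\log n$. In both cases $x$, $x'$ and $e^{2t}$ are at most $\Delta$. Also $\log\log n\le\mathcal I(t)\le2t\mu\le(x/s)^2$, so $x\to\infty$.

For $m\ge1$ and $u\ge0$, Stirling's formula gives

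$$\Pr\big[\mathrm{Poi}(m)=\lceil me^u\rceil\big]=\Omega\big((me^u)^{-1/2}\,e^{-u}\,e^{-m\chi(u)}\big).$$

The multinomial probability $p$ is $1+o(1)$ times the product of the three corresponding Poisson probabilities. Thus $p\ge\Delta^{-O(1)}e^{-\mathcal I(t)}$, and $p|Z|\ge\Lambda^{2-o(1)}$.

The joint tail is at most $e^{-\mathcal I(t)}$, by Markov's inequality applied to $e^{t(\deg_Gv+\deg_{G'}v)}$.

For the single tail, convexity gives $s2^{m-1}+1-s\ge(1+s)^{m-1}$ for all integers $m\ge1$. Comparing power series,

$$\tfrac{1+s}2\big[s(e^{2t}-1)+2(1-s)(e^t-1)\big]\ge e^{(1+s)t}-1 .$$

Therefore

$$\Pr[\deg_Gv\ge\mu]\le\exp\big(-(1+s)t\mu+d(e^{(1+s)t}-1)\big)\le e^{-(1+s)\mathcal I(t)/2}.$$

Finally, (4) gives $x(\log(x/\lambda)-1)\le\log n$. If $d=o(\log n)$, this forces $\mu\le x/s=o(\log n)$. Any $\lceil\mu\rceil$ given edges of $G$ are all common with probability $s^{\lceil\mu\rceil}=n^{-o(1)}$. So the single tail is at most $n^{o(1)}$ times the joint tail. ∎

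**Proof of Theorem 2.** Work on $\mathcal G$ and the event of Theorem 1.

*Steps 1–3.* W.h.p. each sample has size $n^{(1+\xi)/2+o(1)}$. The tests probe only vertices within distance $D+1$ of the samples. By Lemma 12 and Markov's inequality, w.h.p. at most $\Lambda^2n^{(1-s\xi)/2}$ labels are kept in each graph. This improves to $n^{(1-\xi)/2+o(1)}$ if $d=o(\log n)$. Squaring bounds the number of tests. The expected number of true pairs kept in both graphs is at most $n\varrho^2n^{-\xi}=\Lambda^2$, so w.h.p. there are at most $\Lambda^3$ seeds.

*Step 4.* One extension costs $\Lambda^{o(1)}$, so it suffices to count the stored pairs. Consider a step from $w$ to $w'$. If $B_U(w,\ell)$ induces a tree, the shortest paths from $w$ to $w'$ in $G$ and in $G'$ coincide. The length of the step is then the length of a path in $I$.

Cut a sequence of steps after the last one that starts at a vertex counted in Lemma 10(3). This shows that every stored vertex is within $I$-distance $a$ of a seed, or of one of the at most $\Lambda\Delta^{\ell+1}$ vertices within distance $\ell$ of a counted vertex. By Lemma 10(4), at most $\Lambda^{O(1)}\lambda^a\le n^{o(1)}S$ pairs are stored.

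*Queries.* Algorithm 2 performs at most $|B|$ extensions, and

$$|B|\le\Lambda d^{R-a+\ell}\le n^{o(1)}d^{\log_\lambda(n/S)}=n^{o(1)}(n/S)^{1/\kappa}.\qquad∎$$

## D Proofs of Theorem 3 and Corollary 7

Call $v$ an *anchor* if it has nine common edges $vu$ whose branches are $h$-strong. For an anchor $v$, the pair $(v,v)$ is accepted.

On $\mathcal G$, every anchor is rich. Indeed, one of its nine branches is pendant, so $|B_I(v,h+1)|\ge9^h\ge(h+2)\log^6n$.

**Lemma 13 (Anchors).** *Condition on the marks of all pairs at $v$. Suppose $v$ has degree at most $\Delta$ and has $m\ge10$ common edges. Then*

$$\Pr[\mathcal G,\ v\text{ is not an anchor}]\le2\tbinom m{10}\beta^{m-10}.$$

*Without conditioning, this probability is $O(\lambda^{10}e^{-\lambda})$.*

*Proof.* On the stated event, at least $m-10$ common edges at $v$ have branches that are pendant and not $h$-strong. Choose these branches, and apply Lemmas 9(b) and 11 with $F=B_U(v,1)$.

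For $m\sim\mathrm{Bin}(n-1,\lambda/n)$ we have $\Pr[m\le9]=O(\lambda^9e^{-\lambda})$. Since $\beta\lambda\le100$, we also have

$$\mathbb E\Big[\tbinom m{10}\beta^{m-10}\Big]\le\lambda^{10}\big(1-(1-\beta)\lambda/n\big)^{n-11}=O(\lambda^{10}e^{-\lambda}).\qquad∎$$

Call a path *gapped* if it has $\ell$ consecutive interior vertices none of which is an anchor.

**Lemma 14 (Short paths have no gaps).** *Fix $z\ne i$. Condition on the marks of all pairs at $z$, with $z$ of degree at most $\Delta$. The probability that $I$ contains a gapped simple path of length at most $R$ from $z$ to $i$ is $o(1)$, uniformly in the conditioning.*

*Proof.* For each length $m\ge2$ there are at most $\Delta n^{m-2}$ candidate paths, each present with probability $(\lambda/n)^{m-1}$. The expected number of paths is thus at most $\Delta R\lambda^R/n\le\Delta R\lambda^{2h+6}$.

Condition on one path being present, and fix $\ell$ consecutive interior vertices. Apply Lemma 11 with these vertices as roots, with depth $D+1$, and with $F$ the union of the path and $B_U(z,1)$. On $\mathcal E(\mathbf t)$, a root whose tree is $(h+1)$-strong is an anchor. By Lemma 9(b), the probability that no root is an anchor is at most $e^{-\lambda\ell/2}+O(n^{-1/20})$.

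Since $e^{-\lambda/2}\le1/\lambda$, the expected number of gapped paths is at most

$$\Delta R^2\lambda^{2h+6}\big(\lambda^{-\ell}+O(n^{-1/20})\big)=o(1).\qquad∎$$

**Proof of Theorem 3.** Fix $i$. Call a hub $z\ne i$ *useful* if it is an anchor and no simple $I$-path of length at most $R$ from $z$ to $i$ is gapped.

Being a hub is determined by the pairs at $z$, and a hub has at least $x\to\infty$ common edges. Lemmas 13 and 14 therefore give

$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{hubs }z\ne i\text{ that are not useful}\}\big]=o(p|Z|).$$

W.h.p. there are at least $p|Z|/2$ hubs other than $i$. By Markov's inequality, a useful hub $z$ exists w.h.p. The pair $(z,z)$ is a seed.

By Lemmas 10 and 13, $i$ is an anchor with probability at least $1-e^{-\lambda/2}-o(1)$. Suppose that it is, and that $\mathcal G$ and the event of Theorem 1 hold. Both $z$ and $i$ are rich, so $I$ contains a path of length at most $R$ between them. Consecutive anchors on this path are at most $\ell$ apart, and so they are joined by steps.

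Let $w$ be the last anchor within the first $a$ edges of the path. Algorithm 1 stores $(w,w)$. Either $w=i$, or $w$ lies more than $a-\ell$ edges along the path. In both cases the rest of the path lies in $B_G(i,R-a+\ell)$, so Algorithm 2 reaches $(i,i)$.

If $\lambda\ge(1+\varepsilon)\log n$, Lemma 13 and a union bound show that w.h.p. every vertex is an anchor. No path is then gapped, and the argument applies to all $i$ with any one hub. ∎

**Proof of Corollary 7.** Run steps 1–3 of Algorithm 1, and declare correlation if there is a seed. In the correlated model a seed exists w.h.p., as just shown.

Realize two independent graphs as projections of two independent copies of $U$. If $\mathcal G$ holds in both copies, an accepted pair has a pair of pendant branches with $\tau_h=1$. Applying Lemma 11 in each copy bounds the probability of this by $4n^4q^2n^{-10}=o(1)$. The time bound for steps 1–3 uses only the marginal law of each graph. ∎

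## E Proof of Theorem 4

Fix the algorithm's random bits, and assume that it repeats no probe. Put $V=3Q\Delta$. We may assume $V\le n/2$, since otherwise the right side of (2) exceeds $k$. Halt the run if a list has length greater than $\Delta$. This changes the expected score by at most $kn^{-5}$.

**A stronger oracle.** Whenever a label of $G'$ is probed or listed, we also disclose which vertex carries it. That vertex is then *located*. A probe of $G'$ consists of at most two moves.

- A *jump* occurs if the probed label is new. It locates a uniformly random unlocated vertex, independently of the graphs.
- A *listing* reveals the $G'$-neighbors of the probed vertex and locates them.

Given the history, the marks of distinct pairs are independent, and the labels of the unlocated vertices are uniformly permuted. An undisclosed pair of either graph is an edge with probability $s$ if it is a known edge of the other graph. Otherwise this probability is at most $q$.

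A vertex is *seen* once it is a target, is probed, or is listed. At most $k+Q(\Delta+1)\le V$ vertices are seen. An unlocated target is therefore guessed correctly with probability at most $2/n$. It remains to bound the number of located targets.

**A weighted forest.** The targets are the roots of a forest. When a $G$-probe of a forest vertex lists an unseen vertex, the latter joins the forest as its child. Give each forest vertex the weight $\omega(w)=s^{\operatorname{depth}(w)}$, and give all other vertices weight $0$. Let $\Phi$ be the final total weight.

A forest vertex of depth $j$ is the end of a path of length $j$ in $G$ from a target. Hence for every integer $r\ge0$,

$$\mathbb E\Phi\le k\sum_{j\le r}(sd)^j+s^rV\le2k\lambda^r+s^rV .$$

Take $r=\lceil\log_d(V/k)\rceil$ and use $\log_ds=\kappa-1$. This gives

$$\mathbb E\Phi\le(2\lambda+1)\,k\,(V/k)^\kappa\le9d\Delta\,k\,(Q/k)^\kappa.\tag{5}$$

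Call an edge of $G$ *surplus* if, when it is first disclosed, both ends are already seen and it is not a known edge of $G'$. The vertex being probed counts as seen. Every disclosed $G$-edge at an unlocated forest vertex is a forest edge or a surplus edge.

Let $\Psi$ be the sum of $\omega(u)+\omega(w)$ over all surplus edges $uw$. Given the history, a $G$-probe of $u$ increases $\Psi$ in expectation by at most $q$ times the sum of $V\omega(u)$ and the current total weight. Each vertex is probed in $G$ at most once, so

$$\mathbb E\Psi\le q\,(Q+V)\,\mathbb E\Phi.\tag{6}$$

**Contacts.** Say that a move makes a *contact* at a forest vertex $w$ if all of the following hold:

- the move locates $w$, and does not do so through a forest edge;
- no vertex on the forest path from the root to $w$ was located before the move;
- every edge of that path is common.

Every located target has a contact in its tree. To see this, let $C_i$ be the set of vertices joined to the target $i$ by common forest edges. Consider the first move that locates some $w\in C_i$. Forest vertices join the forest before they are located, so $w$ is already in the forest. Its path to $i$ lies in $C_i$ and so has no located vertex. If $w$ were listed through a forest edge, that edge would be common. Its other end would then be an earlier located member of $C_i$, which is impossible.

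Now condition on the history before a move, and consider a forest vertex $w$ whose root path has no located vertex. The $G'$-status of each edge on that path is undisclosed. The move does not reveal it, because a listing concerns only pairs at a vertex that is already located. So the path is common with probability $\omega(w)$, independently of the outcome of the move.

A jump locates $w$ with probability at most $2/n$. A listing at $u$ locates $w$ with probability at most $q$, unless $uw$ is a forest edge or a surplus edge. Forest edges make no contacts, and each surplus edge is used at most once in each direction. Summing over all moves and applying (5) and (6),

$$\mathbb E[\#\text{contacts}]\le Q\Big(\frac2n+q\Big)\mathbb E\Phi+\mathbb E\Psi\le\frac{7d\Delta Q}{n}\,\mathbb E\Phi\le63\,d^2\Delta^2\,\frac{k^{1-\kappa}Q^{1+\kappa}}{n}.$$

Add $2k/n$ for guesses and $kn^{-5}$ for halting. Since $Q^*(k)^{1+\kappa}=nk^\kappa$, this proves (2).

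Finally, suppose an algorithm with any number $Q$ of probes matches $k/2$ targets in expectation. It locates at most $Q(\Delta+1)$ vertices before halting, so the bound on guesses forces $Q(\Delta+1)\ge k/4$. Applying (2) with $\max(Q,k)\le8\Delta Q$ in place of $Q$ gives $Q\ge n^{-o(1)}Q^*(k)$. ∎
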